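# How Low Is Low Cost? A Conditionally Tight Threshold for $k$-Correlation Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The query efficient approximation scheme of Ailon and Karnin for $k$-Correlation Clustering calls an $n$-vertex instance *low cost* if its optimum is at most $Qn^2$, where $Q=\Theta(\varepsilon^6/k^{18})$. They conjectured that time $\mathrm{poly}(n,k,1/\varepsilon)$ suffices when every recursive instance is low cost. We determine, under standard complexity assumptions, how far $Q$ can be raised. The limit is of order $\varepsilon/k^2$.

Improving either exponent in $\varepsilon/k^2$ is NP-hard. Gaining any unbounded, monotone, computable factor is W[1]-hard. Both bounds hold even if the whole input is read and there is nothing to recurse on. Conversely, for every constant $\lambda$ and all sufficiently small $\varepsilon$, the conjecture holds with $Q=\lambda\varepsilon/k^2$ and $O((k^3/\varepsilon+k/\varepsilon^2)\,n\log n)$ queries. Here the recursive instances are those determined by an optimal clustering.

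We also find the price of exceeding the threshold. For $1\le\lambda\le c\,\varepsilon^{-1/3}$, with $c$ a small constant, our running time is $k^{O(\lambda)}2^{\mathrm{poly}(\lambda)}\mathrm{poly}(n,1/\varepsilon)$. Under randomized Gap-ETH, the exponent of $k$ cannot be reduced to $o(\lambda)$.

## 1 Introduction

In $k$-Correlation Clustering ($k$-CC) we partition the vertices of a graph into $k$ clusters, some of which may be empty. We pay one unit for each edge between clusters and each non-edge inside a cluster. Ailon and Karnin [3] showed that, for fixed $k$ and $\varepsilon$, a $(1+\varepsilon)$-approximation can be found in polynomial time after inspecting $O(n\log n)$ vertex pairs. We consider the fully polynomial version of their goals:

- **(F1)** Running time polynomial in $n$, $k$ and $1/\varepsilon$ jointly.
- **(F2)** Cost within a factor $1+\varepsilon$ of the optimum.
- **(F3)** At most $\mathrm{poly}(k,1/\varepsilon)\cdot n\log n$ queries.

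The problem is NP-hard, so (F1) and (F2) call for an assumption on the input. The scheme in [3] suggests one. It tests whether the optimum is below $Q(\varepsilon,k)n^2$, for $Q=\Theta(\varepsilon^6/k^{18})$. If so, it extracts the large clusters and recurses on the rest. The paper closes by conjecturing that (F1)–(F3) are attainable when every recursive instance passes this test.

The strength of such a statement depends on $Q$. We show that it is true up to $Q=O(\varepsilon/k^2)$, and give conditional lower bounds showing that this is where it stops.

### 1.1 Previous Work and Our Contribution

Giotis and Guruswami [11] gave the first PTAS for $k$-CC. Karpinski and Schudy [12] reduced the time to $n^22^{O(k^6/\varepsilon^2)}$. The scheme of [3] takes time $n^{O(\varepsilon^{-14}k^{36}\log k)}$, and even its low cost branch takes time $n^{\mathrm{poly}(k/\varepsilon)}$. Ailon, Begleiter and Ezra [1] reduce the number of queries without bounding the time. For general $k$, Derakhshan et al. [6] give a constant factor approximation.

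On the negative side, Fomin et al. [8] give tight bounds for exact algorithms in terms of $k$ and the optimum. Garg, He and Papakonstantinou [10] prove an $\Omega(n/\varepsilon^2)$ query bound for additive approximation of correlation clustering. Neither result locates the cost at which fully polynomial approximation breaks down, and we know of no earlier result that does.

Our lower bound shows that a covering problem can be hidden in the placement of a few vertices, even when all the clusters are evident. It uses a set system in the style of Feige [7], and its quantitative form starts from a theorem of Manurangsi [13]. The matching algorithm follows [12] in fixing the unambiguous vertices before running an additive approximation. The new points are a bound on the number of ambiguous vertices that loses no factor of $k$ over the whole recursion, and an additive step with a conditionally optimal exponent of $k$.

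## 2 Notations

The input is a graph $G=(V,E)$ on $n$ vertices and an integer $2\le k\le n$. A query reveals whether one pair is an edge. A *disagreement* of a clustering $\mathcal C$ is a pair for which it pays. We write $\mathrm{cost}(\mathcal C)$ for their number, and $\mathrm{OPT}$ for the least cost of a $k$-clustering.

Let $\sigma_{uv}$ be $1$ for an edge and $-1$ for a non-edge, with $\sigma_{vv}=0$. Put $g(v,C)=\sum_{u\in C}\sigma_{uv}$. Moving $v$ from $C_i$ to $C_j$ raises the cost by $g(v,C_i)-g(v,C_j)$. Thus, in an optimal clustering,
$$v\in C_i\ \Longrightarrow\ g(v,C_i)\ge g(v,C_j)\quad\text{for all }j.\tag{1}$$
Clearly $|g(v,C)-g(v,D)|\le|C\triangle D|$. For a known set $D$, Hoeffding's inequality lets us estimate $g(v,D)$ to within $\delta|D|$ using $O(\delta^{-2}\log n)$ queries, with failure probability $n^{-10}$.

For two partitions of a set, $\mathrm{dist}(\mathcal C,\mathcal D)$ counts the pairs that are together in exactly one of them. This is a metric, and
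$$|\mathrm{cost}(\mathcal C)-\mathrm{cost}(\mathcal D)|\le\mathrm{dist}(\mathcal C,\mathcal D)\le\mathrm{cost}(\mathcal C)+\mathrm{cost}(\mathcal D).\tag{2}$$
The following sharpening of [3, Lemma 3] is proved in Appendix A.

**Lemma 1.** *If two $k$-clusterings $\mathcal C,\mathcal D$ of a set are at distance at most $d$, their clusters can be numbered so that $|C_j\triangle D_j|\le6\sqrt d$ for every $j$.*

## 3 Statement of Results and Method Overview

We first state the assumption as a property of the input. A $k$-clustering determines *recursive instances* $(W_i,k_i)$ as follows. Start from $(W_0,k_0)=(V,k)$. Delete from $W_i$ all clusters of size at least $|W_i|/(2k_i)$, and let $W_{i+1}$ be the union of the $k_{i+1}$ remaining clusters. Stop when no vertex remains.

**Definition 1.** An instance $(G,k,\varepsilon)$ is *$Q$-low* if some optimal clustering has at most $Q(\varepsilon,k_i)|W_i|^2$ disagreements inside each of its recursive instances. The threshold $Q$ is *admissible* if, for some $\varepsilon_0>0$, a randomized algorithm achieves (F1) and (F2) with probability at least $2/3$ on all $Q$-low instances with $\varepsilon\le\varepsilon_0$.

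The algorithm of [3] recurses on approximations of the sets $W_i$. The remark after Lemma 4 covers that reading of the conjecture.

**Definition 2.** An instance is *balanced* if every cluster of every optimal clustering has at least $n/(2k)$ vertices. It is *$\rho$-clean* if some optimal clustering has, for every $x>0$, at most $\rho x^2$ disagreements inside the union of its clusters of size at most $x$.

A balanced instance has no recursion, so it is $Q$-low exactly when $\mathrm{OPT}\le Q(\varepsilon,k)n^2$.

**Theorem 1 (lower bounds).** *The following hold even for balanced instances and unlimited queries.*

*(a) Let $c>0$ and $a,b\ge0$, with $a<1$ or $b<2$. Then $c\,\varepsilon^a/k^b$ is not admissible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) Let $\Lambda:\mathbb N^2\to\mathbb N$ be computable, unbounded and nondecreasing in each argument. Then $\Lambda(\lceil1/\varepsilon\rceil,k)\cdot\varepsilon/k^2$ is not admissible unless Clique has a randomized fixed-parameter algorithm.*

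*(c) Assume randomized Gap-ETH, and fix $c_0\in(0,1]$ and any function $F$. No algorithm with running time $F(\lambda)(nk/\varepsilon)^{o(\lambda)}$ achieves (F2) with probability $2/3$ on all $\lambda\varepsilon$-clean instances with $\lambda\ge1$ and $\varepsilon\le c_0/\lambda^3$.*

**Theorem 2 (matching algorithm).** *There is a constant $c_0\in(0,1]$ with the following property. Given $\lambda\ge1$, $0<\varepsilon\le c_0/\lambda^3$ and a $\lambda\varepsilon$-clean instance, one can achieve (F2) with probability at least $1-n^{-3}$ in time*
$$k^{O(\lambda)}\,2^{O(\lambda^6)}\,\mathrm{poly}(n,1/\varepsilon),$$
*using $O((k^3/\varepsilon+k/\varepsilon^2)\,n\log n)$ queries.*

**Corollary 1.** *For every constant $\lambda\ge1$, the threshold $\lambda\varepsilon/k^2$ is admissible, by an algorithm that also achieves (F3). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a threshold $c\,\varepsilon^a/k^b$ is admissible if and only if $a\ge1$ and $b\ge2$.*

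*Proof.* By the two theorems, it suffices to show that a $(\lambda\varepsilon/k^2)$-low instance is $4\lambda\varepsilon$-clean. Given $x$, let $C$ be a largest nonempty cluster of size at most $x$; if there is none, there is nothing to check. Suppose $C$ is deleted from $W_i$. All clusters of size at most $x$ still lie in $W_i$. They therefore span at most $\lambda\varepsilon(|W_i|/k_i)^2\le4\lambda\varepsilon|C|^2\le4\lambda\varepsilon x^2$ disagreements. ∎

To see where the threshold comes from, suppose all clusters have size about $s=n/k$ and $\mathrm{OPT}=\lambda\varepsilon s^2$. A vertex with two nearly equally good clusters pays $\Omega(s)$, so the number $m$ of such vertices is $O(\mathrm{OPT}/s)$. When $m$ is this large, the permitted error $\varepsilon\,\mathrm{OPT}$ is about $m^2/\lambda$. The interactions among these vertices then matter only in the $O(\lambda)$ clusters that receive $\Omega(m/\lambda)$ of them. Section 5 finds those clusters by trying $k^{O(\lambda)}$ possibilities. Section 4 shows that their choice can encode a constraint satisfaction problem with $\Omega(\lambda)$ variables.

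## 4 Hardness above the Threshold

### 4.1 From constraints to sets

An *agreement instance* $\Phi$ has $t$ variables, each with a nonempty finite alphabet, and $q$ constraints. A constraint $e$ names two distinct variables $x_{e,0},x_{e,1}$ and gives tables of maps $\pi_{e,0},\pi_{e,1}$ on their alphabets. An assignment $\alpha$ satisfies $e$ if
$$\pi_{e,0}(\alpha(x_{e,0}))=\pi_{e,1}(\alpha(x_{e,1})).$$
Each variable must occur in the same number $2q/t$ of constraints. We call $\Phi$ *$\nu$-far* if every assignment violates at least $\nu q$ constraints. Let $N$ be the description length of $\Phi$.

We use two sources of hard instances. The first is [13, Theorem 9] with right degree 2 and soundness $1/2$. Randomized Gap-ETH states that, for some $\delta>0$, no randomized algorithm running in time subexponential in the number of variables distinguishes satisfiable 3-CNF formulas from those that are not $(1-\delta)$-satisfiable.

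**Fact 1** (Manurangsi [13]). *Under randomized Gap-ETH, for any function $F$, no algorithm distinguishes satisfiable from $\frac12$-far agreement instances in time $F(t)N^{o(t)}$.*

The second is the usual grid encoding of Clique, as in Marx [14].

**Fact 2.** *From a graph with at least one edge and an integer $\kappa\ge3$, one can build in polynomial time an agreement instance with $t=\kappa^2$. It is satisfiable if the graph has a $\kappa$-clique, and $1/(2\kappa^2)$-far otherwise.*

*Proof.* Index the variables by $(i,j)\in\mathbb Z_\kappa^2$. The values of $(i,j)$ are ordered pairs of vertices, equal if $i=j$ and adjacent otherwise. Require $(i,j)$ to agree with $(i,j+1)$ in the first coordinate and with $(i+1,j)$ in the second. These $2\kappa^2$ constraints all hold exactly when the values are $(v_i,v_j)$ for a clique $\{v_i:i\in\mathbb Z_\kappa\}$. ∎

Given $\Phi$, let $w$ be least with $2^w>N$. For each constraint, identify the values of its two maps with distinct nonzero vectors of $\mathbb F_2^w$. Let $U$ be the set of pairs $(e,z)$, with $e$ a constraint and $z\in\mathbb F_2^w$. Put $m=|U|=q2^w\le2N^2$. For every variable $x$ and every value $\beta$ of $x$, define
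$$S_{x,\beta}=\{(e,z):\ x=x_{e,i}\text{ and }\langle z,\pi_{e,i}(\beta)\rangle=i\text{ for some }i\in\{0,1\}\}.$$
There are $L\le N$ such sets. Each has size $h=(2q/t)2^{w-1}=m/t$.

**Lemma 2.** *If $\Phi$ is satisfiable, then $t$ of the sets partition $U$. If $\Phi$ is $\nu$-far, then any pairwise disjoint sets $Y_{x,\beta}\subseteq S_{x,\beta}$ satisfy*
$$\sum_{x,\beta}|Y_{x,\beta}|^2\le(1-\nu/16)\,hm.$$

*Proof.* Fix an assignment $\alpha$ and consider the sets $S_{x,\alpha(x)}$. Exactly two of them meet the block $\{e\}\times\mathbb F_2^w$. If $e$ is satisfied, they cover complementary halves of the block, which proves the first claim. If $e$ is violated, their defining vectors are distinct and nonzero, hence linearly independent. They then leave a quarter of the block uncovered.

For the second claim, let $\alpha(x)$ maximize $|Y_{x,\beta}|$ over $\beta$. The chosen sets $Y_{x,\alpha(x)}$ have total size $m'\le(1-\nu/4)m$. Two sets $S_{x,\beta}$ and $S_{x,\beta'}$ share at least a quarter of each block that they meet, so their union has size at most $3h/2$. An unchosen $Y_{x,\beta}$ is disjoint from the chosen one and no larger, so its size is at most $3h/4$. The sum of squares is therefore at most
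$$hm'+\tfrac34h(m-m')\le(1-\nu/16)hm.\qquad∎$$

### 4.2 The graph

Choose any integers $k\ge L$ and $s\ge2000Lm$. Number the sets $S_1,\dots,S_L$, and put $S_j=\emptyset$ for $L<j\le k$. The graph $G$ consists of:

- disjoint cliques $A_1,\dots,A_k$, each of size $s$;
- a further clique on $U$;
- for each $j$, all edges between $S_j$ and a fixed $m$-element subset of $A_j$.

Thus $n=ks+m$. Given $\nu\in(0,1]$, set
$$\varepsilon=\frac{\nu m}{100\,ts},\qquad\lambda=\frac{300\,t}{\nu}.\tag{3}$$
Note that $\lambda$ depends on neither $k$ nor $s$.

**Lemma 3.** *The instance is balanced and $\lambda\varepsilon$-clean, and $\mathrm{OPT}\le\lambda\varepsilon n^2/k^2$. The cost of any $(1+\varepsilon)$-approximate clustering distinguishes satisfiable $\Phi$ from $\nu$-far $\Phi$.*

*Proof.* Call a clustering *standard* if it has the form $(A_j\cup Z_j)_{j\le k}$, where the $Z_j$ partition $U$. Let $B=Lhm\le ms$ be the number of edges leaving $U$. Suppose $u\in Z_j$ is incident to $b_u$ of these edges. On pairs leaving $U$, it pays $s+b_u-2m$ if $u\in S_j$, and $s+b_u$ otherwise. The pairs inside $U$ cost $\frac12(m^2-\sum_j|Z_j|^2)$. With $M_0=ms+B-\frac32m^2$, a standard clustering therefore costs
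$$M_0+2m\sum_j|Z_j\setminus S_j|-\frac12\sum_j|Z_j|^2.\tag{4}$$
In particular,
$$\mathrm{OPT}\le ms+B+m^2/2\le3ms=\lambda\varepsilon s^2.$$

We claim that every optimal clustering $\mathcal C$ is standard. Its restriction to $\bigcup_jA_j$ is at distance at most $3ms$ from $(A_j)_j$. By Lemma 1, after renumbering,
$$|C_j\triangle A_j|\le6\sqrt{3ms}+m\le s/4.$$
For $v\in A_i$ and $j\ne i$, we get $g(v,C_i)\ge s-1-s/4>0$ and $g(v,C_j)\le-s+s/4<0$. Hence $v\in C_i$ by (1), proving the claim. All optimal clusters thus have size at least $s$. Since $n/(2k)\le s\le n/k$, the first sentence of the lemma follows.

Put $\theta=M_0-hm/2$. If $\Phi$ is satisfiable, Lemma 2 and (4) give $\mathrm{OPT}\le\theta$. A $(1+\varepsilon)$-approximation then costs at most
$$\theta+3\varepsilon ms=\theta+0.03\,\nu hm.$$
Suppose instead that $\Phi$ is $\nu$-far, and put $Y_j=Z_j\cap S_j$. Since $|Z_j|^2-|Y_j|^2\le2m|Z_j\setminus S_j|$, expression (4) is at least $M_0-\frac12\sum_j|Y_j|^2$. Lemma 2 gives $\mathrm{OPT}\ge\theta+\nu hm/32$. As $1/32>0.03$, the two cases are separated. ∎

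### 4.3 Proof of Theorem 1

The graph can be built in time $\mathrm{poly}(N,k,s)$. Increasing $s$ by a constant factor ensures $\varepsilon\le\varepsilon_0$. By Lemma 3, the instance is $Q$-low whenever $Q(\varepsilon,k)\,k^2/\varepsilon\ge\lambda$.

*(a)* Apply Fact 2 with $\kappa$ part of the input, so that $\lambda=600\kappa^4$. We need $c\,\varepsilon^{a-1}k^{2-b}\ge\lambda$. If $a<1$, take $k=L$ and let $s$ be a sufficiently large polynomial in $N$. If $b<2$, first fix $s$ polynomial in $N$, and then let $k$ be a sufficiently large polynomial in $N$. In either case, admissibility gives a randomized polynomial time algorithm for Clique.

*(b)* Apply Fact 2 again. From $\kappa$, compute an integer $x$ with $\Lambda(x,x)\ge600\kappa^4$. One exists because $\Lambda$ is monotone and unbounded. Take $k=\max(L,x)$, and take $s=O(xLm)$ large enough that $1/\varepsilon\ge x$. The instance is low for the threshold in question. Admissibility would decide $\kappa$-Clique in further time $\mathrm{poly}(N,x)$, and $x$ depends only on $\kappa$.

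*(c)* Apply Fact 1, so that $\lambda=600t$. Take $k=L$ and $s=\lceil2000Lm\lambda^3/c_0\rceil$. Then $\varepsilon\le c_0/\lambda^3$ and $nk/\varepsilon=N^{O(1)}$. The assumed algorithm would solve the problem of Fact 1 in time $F(600t)N^{o(t)}+N^{O(1)}$, a contradiction. ∎

## 5 A Query Efficient Scheme up to the Threshold

Throughout this section, $\rho=\lambda\varepsilon$, and $\mathcal C^*$ is an optimal clustering witnessing that the instance is $\rho$-clean. Since $\rho\le c_0$, we may assume that $\rho$ is below any required absolute constant.

### 5.1 Isolating the ambiguous vertices

We need a rough clustering procedure. It combines the pivot algorithm [2], stopped early as in [5], with a merging step. A similar merging observation appears in [6, Lemma 4.1]. The proof is in Appendix B.

**Lemma 4.** *Given $R\subseteq V$ and positive integers $\ell\le k$ and $r$, one can compute an $\ell$-clustering $\mathcal D$ of $R$ in polynomial time with $O(r|R|\log n)$ queries, such that the following holds. For any fixed $\ell$-clustering $\mathcal C$ of $R$, with probability at least $1-n^{-10}$,*
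$$\mathrm{dist}(\mathcal D,\mathcal C)\le144\,\mathrm{cost}_{G[R]}(\mathcal C)+18|R|^2/r.$$

*Remark.* The only superpolynomial step in the low cost branch of [3] is its Algorithm 1, which estimates all the values $\deg(v)-g(v,C_j^*)$ to within $\beta n$. Lemmas 1 and 4, with $r=O(\beta^{-2})$ and followed by sampling, do this in polynomial time whenever $\mathrm{OPT}\le c\beta^2n^2$ for a small constant $c$. So the conjecture also holds, at its original threshold, when it is read as referring to the calls made by that algorithm.

To reach the optimal threshold, we postpone every doubtful decision.

> **Algorithm 1.** Set $R=V$, $T=\emptyset$ and $\ell=k$. Repeat:
>
> 1. Apply Lemma 4 with $r=\lceil k^2/\rho\rceil$ to obtain $D_1,\dots,D_\ell$. Let $D_1$ be a largest cluster, and put $\hat s=|D_1|$.
> 2. If $\ell=1$ or $\hat s\le100(|T|+1)$, stop. Output $T$ and the clustering $\mathcal K$ formed by the saved clusters and $D_1,\dots,D_\ell$.
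> 3. For all $v\in R$ and $j\le\ell$, compute an estimate $\hat g(v,j)$ of $g(v,D_j)$ with error at most $\hat s/100$. Put $\hat\mu(v)=\hat g(v,1)-\max_{j>1}\hat g(v,j)$.
> 4. Save $\{v\in R:\hat\mu(v)>\hat s/10\}$ as a cluster. Add $\{v\in R:|\hat\mu(v)|\le\hat s/10\}$ to $T$. Remove both sets from $R$, and decrease $\ell$ by one.

**Lemma 5.** *If all calls and estimates succeed, then $\mathcal K$ is a $k$-clustering of $V\setminus T$, and*
$$\mathrm{dist}(\mathcal K,\mathcal C^*|_{V\setminus T})=O(\rho|T|^2),\qquad|T|^2\le288\,\rho\,\mathrm{OPT}.$$

*Proof.* We maintain the following invariant. There are $\ell$ *live* clusters of $\mathcal C^*$, whose union $W$ satisfies $R=W\setminus T$. The saved clusters are the sets $C\setminus T$ for the other clusters $C$ of $\mathcal C^*$.

Consider one iteration, and let $s$ be the largest size of a live cluster. Then $W$ spans at most $\rho s^2$ disagreements, and $|R|\le ks$. Lemma 4 gives
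$$\mathrm{dist}(\mathcal D,\mathcal C^*|_R)\le162\rho s^2.\tag{5}$$
By Lemma 1 and the smallness of $\rho$, the live clusters can be numbered $C_1,\dots,C_\ell$ so that $|D_j\triangle(C_j\setminus T)|\le s/100$. Consequently
$$0.99s-|T|\le\hat s\le1.01s.\tag{6}$$

*Suppose the algorithm stops.* If $\ell=1$, the distance in (5) is zero. Otherwise (6) gives $s\le103(|T|+1)$. If $T\ne\emptyset$, the bound (5) is $O(\rho|T|^2)$. If $T=\emptyset$, it is less than one, so the distance is zero. The saved clusters are correct, and the first claim follows.

*Suppose it continues.* Then (6) gives $|T|+1\le0.011s$ and $\hat s\ge0.97s$. Hence
$$|\hat g(v,j)-g(v,C_j)|\le\hat s/100+s/100+|T|\le0.032s.$$
The true margin $\mu(v)=g(v,C_1)-\max_{1<j\le\ell}g(v,C_j)$ is therefore within $0.064s<\hat s/10$ of $\hat\mu(v)$. By (1), every saved vertex belongs to $C_1$, and no vertex left in $R$ does. The invariant is preserved, with $C_1$ no longer live.

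Now let $v$ enter $T$ in this iteration, so that $|\mu(v)|\le0.17s$. Compare placing $v$ in $C_1$ with placing it in its best other live cluster. Each vertex of $C_1\setminus\{v\}$ forms a disagreement with $v$ in exactly one of the two placements. Their costs inside $W$ thus sum to at least $|C_1|-1\ge0.94s$, and differ by $|\mu(v)|$. By (1), the smaller of the two is what $v$ pays inside $W$ in $\mathcal C^*$. Put $s_v=s$. We have shown that $v$ is incident to at least $s_v/3$ disagreements inside the union of the clusters of size at most $s_v$.

*It remains to bound $|T|$.* By cleanness, the number of $v\in T$ with $x/2<s_v\le x$ is at most $2\rho x^2/(x/6)=12\rho x$. Summing over $x,x/2,x/4,\dots$, at most $24\rho x$ vertices have $s_v\le x$. So the $i$-th smallest of the numbers $s_v$ is at least $i/(24\rho)$, and
$$2\,\mathrm{OPT}\ge\sum_{v\in T}\frac{s_v}3\ge\sum_{i=1}^{|T|}\frac i{72\rho}\ge\frac{|T|^2}{144\rho}.\qquad∎$$

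A map $f:T\to[k]$ extends $\mathcal K=(K_1,\dots,K_k)$ by adding each $v\in T$ to $K_{f(v)}$. Write $\mathrm{cost}(f)$ for the cost of this extension.

**Corollary 2.** *Some extension $f^\circ$ has $\mathrm{cost}(f^\circ)\le(1+O(\rho^{3/2}))\,\mathrm{OPT}$.*

*Proof.* Let $d=O(\rho|T|^2)$ be the distance in Lemma 5. Align the two clusterings by Lemma 1, and place $T$ as $\mathcal C^*$ does. The result differs from $\mathcal C^*$ on at most $d+6|T|\sqrt d=O(\sqrt\rho\,|T|^2)$ pairs. Apply (2) and the bound on $|T|$. ∎

### 5.2 Placing the ambiguous vertices

Let $m=|T|$. Let $P(f)$ be the sum of $\sigma_{uv}$ over the unordered pairs in $T$ with $f(u)=f(v)$. The next proof guesses a few linear forms and rounds a linear program, in the spirit of [4, 9]. It selects among the candidates with a verification sample, as in [3].

**Lemma 6.** *Let $1/\eta$ be a positive integer. Given rational numbers $a_{vj}$, put $H(f)=\sum_{v\in T}a_{v,f(v)}+P(f)$. With probability at least $1-n^{-10}$, one can maximize $H$ to within $8\eta m^2$ using $O(\eta^{-4}m\log n)$ queries. The time is $(k+1)^{1/\eta}2^{O(\eta^{-6})}$ times a polynomial in $n$ and the input length.*

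*Proof.* The case $m\le1$ is trivial. Let $M=(\sigma_{uv})_{u,v\in T}$. Query $p=16\eta^{-4}$ independent uniformly random rows $M_1,\dots,M_p$, and put
$$\Gamma=\frac1mM^{\top}M,\qquad\hat\Gamma=\frac1p\sum_iM_i^{\top}M_i.$$
Each entry of $\hat\Gamma$ is an unbiased estimate of the same entry of $\Gamma$, with variance at most $1/p$. By Markov's inequality, with probability at least $3/4$,
$$\sum_{u,v}|\Gamma_{uv}-\hat\Gamma_{uv}|\le\eta^2m^2.\tag{7}$$

Let $f^*$ maximize $H$, and let $y_j^*$ be the indicator vector of its $j$-th class. The set $J=\{j:\|y_j^*\|_1>\eta m\}$ has fewer than $1/\eta$ elements. Divide $[-m,m]$ into closed intervals of length $\eta^2m$. Guess $J$ and, for each $j\in J$ and $i\le p$, an interval $I_{ij}$ containing $M_iy_j^*$. There are at most $(k+1)^{1/\eta}(2\eta^{-2})^{p/\eta}$ guesses.

For each guess, maximize $\sum_{v,j}a_{vj}y_{vj}$ over nonnegative vectors $y_j=(y_{vj})_{v\in T}$ subject to
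$$\sum_jy_{vj}=1\quad(v\in T),\qquad\|y_j\|_1\le\eta m\quad(j\notin J),\qquad M_iy_j\in I_{ij}\quad(j\in J,\ i\le p).$$
If the program is feasible, form a candidate $f$ by setting $f(v)=j$ with probability $y_{vj}$, independently for each $v$.

Assume (7) and consider the correct guess. Since $y^*$ is feasible, the expected linear part of $H(f)$ is at least that of $H(f^*)$. Since $M$ has zero diagonal, $\mathbb E P(f)=\frac12\sum_jy_j^{\top}My_j$. For the classes outside $J$ we have
$$\sum_{j\notin J}|y_j^{\top}My_j|\le\sum_{j\notin J}\|y_j\|_1^2\le\eta m^2,$$
and likewise for $y^*$.

For $j\in J$, put $z_j=y_j-y_j^*$. The interval constraints give $z_j^{\top}\hat\Gamma z_j\le\eta^4m^2$. Also $|\sum_{j\in J}z_{uj}z_{vj}|\le2$ for all $u,v$. With (7), this yields
$$\sum_{j\in J}\|Mz_j\|_2^2=m\sum_{j\in J}z_j^{\top}\Gamma z_j\le m(\eta^3m^2+2\eta^2m^2)\le3\eta^2m^3.$$
As $M$ is symmetric and $\sum_j\|y_j+y_j^*\|_2^2\le4m$, Cauchy–Schwarz gives
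$$\Big|\sum_{j\in J}\big(y_j^{\top}My_j-y_j^{*\top}My_j^*\big)\Big|=\Big|\sum_{j\in J}(y_j+y_j^*)^{\top}Mz_j\Big|\le4\eta m^2.$$
Altogether $\mathbb E[H(f^*)-H(f)]\le3\eta m^2$. The difference is nonnegative, so it is at most $6\eta m^2$ with probability at least $1/2$.

Repeat the whole procedure $O(\log n)$ times, so that with high probability some candidate is this good. Finally, query $O(\eta^{-2}m\log n)$ random pairs in $T$. By Hoeffding's inequality and a union bound over the $k^m\le n^m$ maps, they estimate every $P(f)$ to within $\eta m^2$. Return the candidate with the largest estimated $H$. With suitable constants, the total failure probability is at most $n^{-10}$. ∎

### 5.3 Proof of Theorem 2

Run Algorithm 1. Put $\delta=\varepsilon/20$. For all $v\in T$ and $j\le k$, compute an estimate $a_{vj}$ of $g(v,K_j)$ with error at most $\delta|K_j|$. Apply Lemma 6 with $1/\eta=\lceil10^4\lambda\rceil$, and output the resulting extension $f$. There are at most $4n^3$ calls and estimates, so all succeed with probability at least $1-n^{-3}$.

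Up to a term independent of $f$, the cost of $f$ equals $-\sum_{v\in T}g(v,K_{f(v)})-P(f)$. When we compare $f$ with $f^\circ$, the estimation errors cancel wherever the two maps agree. This use of relative error follows [1]. We obtain
$$\mathrm{cost}(f)-\mathrm{cost}(f^\circ)\le8\eta m^2+\delta\sum_{v:f(v)\ne f^\circ(v)}\big(|K_{f(v)}|+|K_{f^\circ(v)}|\big).$$
The last sum counts distinct pairs on which the two extensions differ. By (2), it is at most $\mathrm{cost}(f)+\mathrm{cost}(f^\circ)$.

Lemma 5 gives $8\eta m^2\le\frac\varepsilon4\mathrm{OPT}$. Moreover, $\rho^{3/2}=\varepsilon\sqrt{\lambda^3\varepsilon}\le\varepsilon\sqrt{c_0}$. For small enough $c_0$, Corollary 2 therefore gives $\mathrm{cost}(f^\circ)\le(1+\varepsilon/4)\mathrm{OPT}$. Hence
$$\mathrm{cost}(f)\le\frac{(1+\delta)(1+\varepsilon/4)+\varepsilon/4}{1-\delta}\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$

Algorithm 1 has at most $k$ iterations, each using $O(k^2\varepsilon^{-1}n\log n)$ queries. The estimates $a_{vj}$ use $O(k\varepsilon^{-2}n\log n)$ queries. Lemma 6 uses $O(\lambda^4n\log n)$, and $\lambda^4\le\varepsilon^{-2}$. Every step other than Lemma 6 takes time $\mathrm{poly}(n,1/\varepsilon)$. ∎

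## 6 Discussion and Future Work

Our lower bounds allow full access to the graph, while the matching algorithm satisfies (F3). Query efficiency therefore costs nothing in the order of the threshold. We do not claim that the query bound itself is optimal.

The growth of $k$ in Theorem 1(b) is essential. For fixed $k$, Theorem 2 stays polynomial up to $\lambda=(\log(1/\varepsilon))^{1/6}$. We have not determined the best dependence on $\lambda$ in that case, nor the complexity when $\varepsilon>c_0/\lambda^3$. We also leave open how far the threshold $\Theta(\varepsilon^2)$, used in [3] for feedback arc set in tournaments, can be raised.

## A Proof of Lemma 1

Suppose a cluster $C$ of one clustering is cut by the other into pieces of sizes $a_i$, the largest being $a$. Then
$$2d\ge|C|^2-\sum_ia_i^2\ge|C|(|C|-a)\ge(|C|-a)^2.$$
So all but $x=\sqrt{2d}$ elements of $C$ lie in one piece.

Match $C\in\mathcal C$ to $D\in\mathcal D$ whenever $|C\cap D|>x$. Such an intersection is the unique piece larger than $x$ in both $C$ and $D$. This rule therefore defines a matching, and matched clusters satisfy $|C\triangle D|\le2x$. Every unmatched cluster has size at most $2x$. Pairing the unmatched clusters arbitrarily gives symmetric differences of size at most $4x\le6\sqrt d$. ∎

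## B Proof of Lemma 4

Assume $R\ne\emptyset$. All costs refer to $G[R]$.

*Pivoting.* The pivot algorithm repeatedly picks a uniformly random remaining vertex, and removes it together with its remaining neighbors as one part. Its expected cost is at most three times that of any partition [2]. Stop it after $r$ pivots and make the remaining vertices singletons. Call the result $\mathcal P$. This takes at most $r|R|$ queries.

Let $e_i$ be the number of edges remaining after $i$ pivots. Stopping early adds at most $e_r$ to the cost. Given the past, step $i+1$ removes at least $2e_i/|R|$ vertices in expectation. Since $e_i$ is nonincreasing and at most $|R|$ vertices are removed in total, $\mathbb Ee_r\le|R|^2/(2r)$. By (2),
$$\mathbb E\,\mathrm{dist}(\mathcal P,\mathcal C)\le\Delta:=4\,\mathrm{cost}(\mathcal C)+|R|^2/(2r).$$

*Merging.* If $\mathcal P$ has at most $\ell$ parts, keep it. Otherwise use its $\ell$ largest parts as seeds of $\ell$ clusters, and add the other vertices one at a time to a currently smallest cluster. With $d=\mathrm{dist}(\mathcal P,\mathcal C)$, we claim that the result is within $3d$ of $\mathcal C$.

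Any partition $\mathcal Q$ can be turned into an $\ell$-clustering by merging whole parts, while joining at most $\mathrm{dist}(\mathcal Q,\mathcal C)$ new pairs. Indeed, send each part independently to the $\mathcal C$-cluster of a random member. The expected number of new pairs equals the number of pairs that $\mathcal C$ joins across parts.

Apply this to $\mathcal P$, and designate a largest part in each merged cluster. Every other part, of size $p$ say, accounts for at least $p^2$ new pairs. Hence the squared sizes of the non-seed parts sum to at most $d$. Breaking those parts into singletons gives a partition $\mathcal P'$ within $d/2$ of $\mathcal P$, and so within $3d/2$ of $\mathcal C$. Some merging of $\mathcal P'$ into $\ell$ clusters therefore joins at most $3d/2$ new pairs.

A best such merging minimizes the sum of squared cluster sizes, and we may assume that it separates the seeds. For if a seed of size $p$ shares a cluster with another seed, some cluster consists only of $x\ge0$ singletons. Exchange the seed with $\min(p,x)$ of them. The two sizes either stay fixed or change from $(p+y,x)$ to $(x+y,p)$ with $x<p$. In both cases the sum of squares does not grow, and one more cluster has a seed.

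Once the seeds are separate, adding singletons to a smallest cluster is optimal by convexity. Our clustering is thus within $3d/2$ of $\mathcal P'$, and within $3d$ of $\mathcal C$.

*Amplification.* By Markov's inequality, one run is within $12\Delta$ of $\mathcal C$ with probability at least $3/4$. Perform an odd number $O(\log n)$ of independent runs. With probability at least $1-n^{-10}$, a majority are within $12\Delta$. Output a run whose median distance to all the runs is smallest. That median is at most $24\Delta$, so the output is within $24\Delta$ of a member of the majority. It is therefore within $36\Delta$ of $\mathcal C$, which is the stated bound. ∎
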